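\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{Spurious Change-point Candidates of Likelihood Ratio Scans\\ in Linear and Non-linear Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how many spurious change-point candidates a likelihood ratio scan produces, and how high they are. For a regular ergodic time series of length $n$ and any window radius $h$ with $h\to\infty$ and $h/n\to0$, their number is asymptotically a multiple of $n/h$ that depends only on the number of parameters. For the signed scan the multiple is
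$\sqrt5/\{6\arccos(2/3)\}=0.4431\ldots$, and the distribution of the heights is explicit. Both facts follow from a Rice-type formula for non-differentiable moving sums, which identifies the scan around a typical candidate with a planar Brownian motion crossing a wedge. For the unsigned scan we obtain an exact formula as an expectation over this crossing, and an explicit upper bound that is sharp at high levels.
\end{abstract}

\section{Introduction}

Many fast procedures for multiple change-points begin by making a list. Two adjacent windows of length $h$ are moved along the series, a two-sample statistic is computed at each position, and a position becomes a candidate if the statistic is largest there among all positions within distance $h$. Niu and Zhang (2012) used this rule for changes in a mean, and Yau and Zhao (2016) combined it with likelihood ratios for autoregressions. Ng, Pan and Yau (2017) extended it to general time series in their generalized likelihood ratio scan method (GLRSM). Most entries of the list are produced by noise. Their number governs the cost of the subsequent model selection, and their heights are the reference against which a true change must be judged.

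The largest value of a scan under no change has been studied extensively. See Shepp (1971) for the moving sum of white noise and Eichinger and Kirch (2018) for two-window statistics. Less is known about a typical candidate. Hao, Niu and Zhang (2013) based false discovery rate control on the null distribution at the candidates, which they approximated by simulation for independent Gaussian data. Cheng and Schwartzman (2015) obtained an explicit height distribution by replacing the windows with smooth kernels, so that the Kac--Rice formula applies. The limit of the window scan is nowhere differentiable, and that formula is unavailable for it. Cheng and Ginos (2026) treat rough Gaussian processes on a grid, but compare each point only with its two neighbours. Such maxima become infinitely numerous as the grid is refined, and their heights become standard normal. We know of no formula for the frequency or the height of the window maxima that scan methods use, even for a change in the mean of independent normal variables.

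In this paper we derive such formulas, and show that they hold for general time series without mixing conditions. The main observation is that the stretches of the scan to the left and to the right of a candidate, read simultaneously, form a planar Brownian path that runs from one side of a wedge to the other. If the wedge has angle $\alpha$, candidates occur at rate $\sin\alpha/(2\alpha)$ per window. The passage from two correlated Brownian motions to a wedge is classical; see Iyengar (1985) and Rogers and Shepp (2006). For a right angle, our description reduces to the two independent meanders that surround a Brownian maximum (Denisov, 1984).

Section 2 gives the model and the limiting process. The results are stated in Section 3 and illustrated in Section 4. Section 5 concludes, and Section 6 contains the proofs.

\section{Basic settings and assumptions}

Let $X_1,\dots,X_n$ have change-points $0=\tau_0<\tau_1<\dots<\tau_{m+1}=n$, where $m\ge0$ may depend on $n$. The segments are cut from independent, strictly stationary and ergodic processes, whose laws belong to a fixed finite collection. The parameter space $\Theta\subset\mathbb R^p$ is compact.

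Write $\tilde l_t(\theta)$ for the conditional log-likelihood of $X_t$ computed from $X_1,\dots,X_t$. Write $l_t(\theta)$ for its stationary version, computed from the infinite past of the process that generates the segment containing $t$.

\begin{assumption}\label{a1}
In each segment, $l_t$ is continuous on $\Theta$, $\E\sup_\theta|l_t(\theta)|<\infty$, and $\E l_t(\theta)$ has a unique maximizer $\theta^0$, which is interior to $\Theta$.
\end{assumption}

\begin{assumption}\label{a2}
On a neighbourhood of $\theta^0$, $l_t$ is twice continuously differentiable and $\E\sup\|\nabla^2l_t\|<\infty$. The scores $\nabla l_t(\theta^0)$ are square-integrable martingale differences. Their covariance matrix $\mathcal I$ is positive definite and equals $-\E\nabla^2l_t(\theta^0)$.
\end{assumption}

\begin{assumption}\label{a3}
As $k\to\infty$, $\sum_{t=\tau_{j-1}+k}^{\tau_j}\sup_\theta|\tilde l_t(\theta)-l_t(\theta)|\to0$ in probability, uniformly in $n$ and $j$.
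\end{assumption}

These are the usual conditions for asymptotic normality of the maximum likelihood estimator. See Francq and Zako\"ian (2004) for the corresponding estimates in ARMA and GARCH models.

\subsection{Scan statistics and their candidates}

For $h\le t\le n-h$, let $L_1(\theta)$ and $L_2(\theta)$ be the sums of $\tilde l_s(\theta)$ over $(t-h,t]$ and $(t,t+h]$, with maximizers $\hat\theta_1$ and $\hat\theta_2$. Define
\[
R_h(t)=\big[2\{L_1(\hat\theta_1)+L_2(\hat\theta_2)-\max_\theta(L_1+L_2)(\theta)\}\big]^{1/2}.
\]
The GLRSM statistic is $R_h(t)^2/(2h)$. As in the proofs of Ng et al.\ (2017), the same terms $\tilde l_s$ enter all three maxima.

The \emph{signed scan} $Z_h(t)$ tests one coordinate of $\theta$, say the first. Its absolute value is defined like $R_h(t)$, with the last maximum replaced by that of $L_1(\theta_1)+L_2(\theta_2)$ over pairs whose first coordinates agree. Its sign is that of the first coordinate of $\hat\theta_2-\hat\theta_1$. When $p=1$, $|Z_h|=R_h$.

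An integer $t$ is a \emph{candidate} of a sequence $F$, with \emph{height} $F(t)$, if
\[
F(t)>F(s)\ \text{ for } t-h<s<t,\qquad F(t)\ge F(s)\ \text{ for } t<s\le t+h,
\]
whenever $F(s)$ is defined. This is the first step of the GLRSM with ties broken to the left. Candidates are at least $h$ apart.

Let $\mathcal N$ be the set of times farther than $3h$ from every $\tau_j$, and let $n_0=|\mathcal N|$. A candidate in $\mathcal N$ is called \emph{spurious}. We write $V_n(x)$ and $V_n^+(x)$ for the numbers of spurious candidates of $R_h$ and of $Z_h$ with height above $x$.

\subsection{The limiting process}

Let $B$ be a two-sided standard Brownian motion in $\mathbb R^p$. A \emph{step process} is a finite sum
\[
Y(t)=\sum_{k\in\mathbb Z}a_kB(t+k),\qquad \sum_k a_k=0,
\]
scaled so that each coordinate has variance one. It is stationary, and on any interval of length one its increments are Brownian. Define $\sigma>0$ and $\alpha\in(0,\pi)$ by
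\[
\sigma^2=\sum_k a_k^2,\qquad \cos\alpha=-\sigma^{-2}\sum_k a_ka_{k+1}.
\]
The limit of the scan is the step process
\[
G(t)=\{B(t+1)-2B(t)+B(t-1)\}/\sqrt2,\qquad \sigma^2=3,\quad \cos\alpha=2/3 .
\]
Its coordinates $G_1,\dots,G_p$ have correlation function $\varrho(s)=1-3|s|/2$ for $|s|\le1$, and $\varrho(s)=0$ for $|s|\ge2$.

A real number $t$ is a \emph{peak} of a continuous function $f$ if $f(t)=\max_{|s-t|\le1}f(s)$. Let $\Lambda_p(x)$ and $\Lambda_+(x)$ be the expected numbers of peaks of $|G|$ and of $G_1$ that lie in $(0,1]$ and have height above $x$. The total intensities are $c_p=\Lambda_p(0)$ and $c_+=\Lambda_+(-\infty)$.

\section{Number and heights of the spurious candidates}

In this section we first reduce the problem to the process $G$. We then solve it for the signed scan, and use that solution for the unsigned scan.

\subsection{Asymptotic properties}

\begin{theorem}\label{t1}
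Suppose that Assumptions \ref{a1}--\ref{a3} hold, $h\to\infty$ and $h/n\to0$. Then
\[
\sup_x\Big|V_n(x)-\frac{n_0}{h}\Lambda_p(x)\Big|+\sup_x\Big|V_n^+(x)-\frac{n_0}{h}\Lambda_+(x)\Big|=o_p(n/h).
\]
Moreover, $1/15\le c_p\le1$ for every $p$. If $m=o(n/h)$, the total number $\hat m^{(1)}$ of candidates of $R_h$ satisfies $h\hat m^{(1)}/n\to c_p$ in probability.
\end{theorem}

The operation count of Ng et al.\ (2017) treats $\hat m^{(1)}$ as bounded. By Theorem \ref{t1}, their bound $O((\hat m^{(1)})^2n)$ for the selection step is of order $n^3/h^2$. Their count of $O(n(\log n)^3)$ operations therefore relies on truncating the list, which they mention as an option.

\subsection{Exact distribution for the signed scan}

Let $\mathcal C=\{re^{i\vartheta}:r>0,\ 0<\vartheta<\alpha\}$. The signed distances of $z=re^{i\vartheta}$ from the lines containing its sides are $\delta_0(z)=r\sin\vartheta$ and $\delta_\alpha(z)=r\sin(\alpha-\vartheta)$. Put $\nu_k=k\pi/\alpha$. Planar Brownian motion killed on leaving $\mathcal C$ has transition density
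\begin{equation}\label{kernel}
q_t(re^{i\vartheta},r'e^{i\vartheta'})=\frac{2}{\alpha t}\,e^{-(r^2+r'^2)/(2t)}\sum_{k\ge1}I_{\nu_k}\Big(\frac{rr'}t\Big)\sin(\nu_k\vartheta)\sin(\nu_k\vartheta'),
\end{equation}
where $I_\nu$ is the modified Bessel function (Iyengar, 1985; Ba\~nuelos and Smits, 1997). We set $q_t=0$ off $\mathcal C\times\mathcal C$. When one argument lies on a side, $\partial q_t$ denotes the inward normal derivative in that argument.

A \emph{Brownian crossing} of $\mathcal C$ is a continuous random path $\gamma$ on $[0,1]$ from a point $r>0$ to a point $r'e^{i\alpha}$, $r'>0$, with the following law. For $0<s_1<\dots<s_j<1$, the vector $(r,\gamma(s_1),\dots,\gamma(s_j),r')$ has density
\begin{equation}\label{cross}
\alpha\,\partial q_{s_1}(r,z_1)\prod_{i=2}^jq_{s_i-s_{i-1}}(z_{i-1},z_i)\;\partial q_{1-s_j}(z_j,r'e^{i\alpha}).
\end{equation}
That $\alpha$ is the correct normalizing constant is part of the next theorem.

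Let $Y$ be a real step process whose peaks have intensity $\lambda$. The process $Y^*$ seen from a \emph{typical peak} is defined by
\[
\lambda\,\E\Psi(Y^*)=\E\sum_{\text{peaks }t\in(0,1]}\Psi\big(Y(t+\cdot)\big)
\]
for bounded measurable $\Psi$ on $C[-1,1]$. Its height is $H=Y^*(0)$ and its drop is $D(s)=H-Y^*(s)$.

\begin{theorem}\label{t2}
Let $Y$ be a real step process.
\begin{itemize}
\item[(a)] Its peaks have intensity $\lambda=\dfrac{\sin\alpha}{2\alpha}$.
\item[(b)] Let $\gamma$ be a Brownian crossing, $Q=r+r'$, and let $N$ be an independent standard normal variable. A typical peak has the law given by
\begin{gather*}
D(s-1)=\sigma\delta_\alpha(\gamma(s)),\qquad D(s)=\sigma\delta_0(\gamma(s)),\qquad 0\le s\le1,\\
H=\frac\sigma2\tan\Big(\frac\alpha2\Big)Q+bN,\qquad b^2=1-\frac{\sigma^2}{2(1+\cos\alpha)} .
\end{gather*}
\item[(c)] The variable $\log(r/r')$ is logistic with mean zero and scale $\alpha/\pi$. Also $\E Q=(\pi/\alpha)\sqrt{\pi/2}$, and for $x>0$,
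\begin{equation}\label{cdf}
\P(Q\le x)=\sqrt{\frac\pi2}\;x\,e^{-x^2/4}\sum_{k\ge1}(-1)^{k+1}\Big\{I_{\nu_k-1/2}\Big(\frac{x^2}4\Big)+I_{\nu_k+1/2}\Big(\frac{x^2}4\Big)\Big\}.
\end{equation}
\end{itemize}
\end{theorem}

Taking $Y=G_1$ gives $\Lambda_+(x)=c_+\P(H>x)$, where
\begin{equation}\label{main}
c_+=\frac{\sqrt5}{6\arccos(2/3)}=0.4431\ldots,\qquad H=\sqrt{\frac3{20}}\,Q+\frac N{\sqrt{10}},\qquad \E H=1.813\ldots
\end{equation}
By Theorem \ref{t1}, these formulas describe the signed scan in every model satisfying our assumptions. In particular, if $n_0/n$ is bounded away from zero, the tail probabilities of $H$ at the heights of the spurious candidates have an empirical distribution that converges to the uniform one. They can therefore serve as $p$-values that account for the selection of the candidates.

\subsection{The unsigned scan}

Let $(H,D)$ be a typical peak of $G_1$. Independently of it, let $G^\circ$ have the $p-1$ coordinates $G_i(s)-\varrho(s)G_i(0)$, $i=2,\dots,p$, with $G^\circ=0$ if $p=1$. Define
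\[
T_p=\sup_{0<|s|\le1}\frac{D(s)^2+|G^\circ(s)|^2}{2D(s)},\qquad
\omega_p(x)=\frac{\sqrt{2\pi}\,x^{p-1}}{2^{p/2-1}\Gamma(p/2)} .
\]
The weight $\omega_p$ is the ratio of the $\chi_p$ density to the standard normal density $\phi$.

\begin{theorem}\label{t3}
For every $p\ge1$ and $x\ge0$,
\begin{equation}\label{identity}
\Lambda_p(x)=c_+\E\big[\omega_p(H);\,H>\max(x,T_p)\big].
\end{equation}
Consequently $\Lambda_p(x)\le\bar\Lambda_p(x):=c_+\E[\omega_p(H);H>x]$. As $x\to\infty$, $\Lambda_p(x)/\bar\Lambda_p(x)\to1$. For $p=1$ the relative error is at most $\exp\{-x^2/6+O(x)\}$.
\end{theorem}

The function $\bar\Lambda_p$ is explicit, by \eqref{cdf} and \eqref{main}. It gives a version of the rule of Benjamini and Hochberg (1995) that needs no simulation. Order the heights of all candidates of $R_h$ as $x_{(1)}\ge x_{(2)}\ge\cdots$. Given $q\in(0,1)$, keep the $\hat k$ highest, where $\hat k$ is the largest $k$ with $(n/h)\bar\Lambda_p(x_{(k)})\le qk$, or zero if there is none.

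\begin{corollary}\label{c1}
Under the conditions of Theorem \ref{t1}, with $m$ unrestricted, at most $q\hat k+o_p(n/h)$ of the retained candidates are spurious.
\end{corollary}

Thus the proportion of spurious discoveries is at most $q+o_p(1)$ whenever $\hat k$ is of order $n/h$.

\section{Examples}

Table \ref{tab} evaluates Theorem \ref{t2} for several scans. Each scan is specified by the weights it gives to consecutive windows of length $h$, and maxima are always taken within distance $h$.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
Scan & Weights & $\cos\alpha$ & Peaks per window & Mean height\\
\midrule
Long moving sum & $(1,1)$ & $0$ & $0.3183$ & $1.253$\\
Unequal windows & $(-2,1,1)$ & $3/7$ & $0.4005$ & $1.686$\\
Moving sum & $(1)$ & $1/2$ & $0.4135$ & $1.535$\\
Signed likelihood ratio & $(-1,1)$ & $2/3$ & $0.4431$ & $1.813$\\
Epidemic contrast & $(-1,2,-1)$ & $3/4$ & $0.4576$ & $1.880$\\
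\bottomrule
\end{tabular}
\caption{Values of $\sin\alpha/(2\alpha)$ and $\E H$, computed from the formulas.}\label{tab}
\end{table}

The first row is a check on the theorem. There the process has Brownian increments over $[-1,1]$, and the intensity $1/\pi$ is the arcsine density at the midpoint of that interval. The third row is the Slepian process, whose peaks have intensity $3\sqrt3/(4\pi)$ and mean height $\sqrt{3\pi}/2$. As $\alpha\to0$ the intensity tends to $1/2$. This agrees with the probability $1/(2h)$, discussed by Mori, Majumdar and Schehr (2020), that an $h$-step random walk starts at its minimum and ends at its maximum.

For the signed likelihood ratio scan, spurious candidates are on average $2.257h$ apart. With $n=10^6$ and the radius $h=(\log n)^4/25\approx1457$ recommended by Ng et al.\ (2017), the limit formula predicts about $304$ of them in a series with no change.

\section{Conclusion}

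We have shown that the spurious candidates of a likelihood ratio scan have a limiting frequency and height distribution that depend only on the number of parameters, and we have expressed both through a Brownian crossing of a wedge. For the signed scan the answer is explicit. For the unsigned scan, \eqref{identity} is exact, but we have not reduced $c_p$ to a closed form.

Our limits carry no rate of convergence. They also do not cover implementations that restart the likelihood recursion at the beginning of each window. For dependent data this changes $R_h^2$ by a term of order one, which is not negligible at the scale considered here.

\section{Proofs}

We begin with five lemmas, whose proofs follow those of the theorems. The letter $C$ denotes constants that may change from line to line.

\begin{lem}\label{l1}
Let $f$ be the norm, or one coordinate, of a step process. Almost surely, distinct local maximizers of $f$ at distance less than one have different heights, and every peak $t$ is the only maximizer of $f$ on $[t-1,t+1]$. For any fixed number, almost surely no peak has that height or that position.
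\end{lem}

\begin{lem}\label{l2}
Let $f$ be continuous on $U=[-3/2,k+3/2]$. Suppose that $0$ and $k$ are not peaks, and that each peak in $(0,k)$ is the only maximizer within distance one. Let $\max_{t/h\in U}|F_h(t)-f(t/h)|\to0$ and $k_h\to k$. Then, for large $h$, the candidates of $F_h$ in $(0,k_hh]$ correspond one-to-one to the peaks of $f$ in $(0,k)$, and their rescaled positions and heights converge.
\end{lem}

\begin{lem}\label{l3}
Under the conditions of Theorem \ref{t1}, let $(t_n,t_n+k_nh]\subset\mathcal N$ with $k_n\to k<\infty$. Then $R_h(t_n+\lfloor sh\rfloor)$ and $Z_h(t_n+\lfloor sh\rfloor)$ converge weakly to $|G(s)|$ and $G_1(s)$, respectively, in the uniform norm on $[-3/2,k+3/2]$. Replacing $\tilde l$ by $l$ changes them by $o_p(1)$ in this norm.
\end{lem}

\begin{lem}\label{l4}
The function \eqref{cross} is a probability density, and its $(r,r')$-marginal has the properties in Theorem \ref{t2}(c).
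\end{lem}

\begin{lem}\label{l5}
Let $W$ be a random walk with standard normal steps, $\bar h=\lfloor h/2\rfloor$, and $g_k=h^{-1/4}\min(k,\delta h)^{3/4}$. Then
\[
\lim_{\delta\to0}\liminf_{h\to\infty}\P\big(W_k>g_k\text{ for }1\le k\le\bar h\mid W_k>0\text{ for }1\le k\le \bar h\big)=1 .
\]
\end{lem}

We also need a bound on $q_t$. Let $\phi_t$ be the planar $N(0,t\,\mathrm{Id})$ density, and let $\delta$ be $\delta_0$ or $\delta_\alpha$. The wedge lies in the half-plane $\{\delta>0\}$, so the reflection principle gives, for $z,z'\in\mathcal C$,
\begin{equation}\label{half}
q_t(z,z')=q_t(z',z)\le\big(1-e^{-2\delta(z)\delta(z')/t}\big)\phi_t(z-z')\le\frac{2\delta(z)|z'|}{t}\,\phi_t(z-z').
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{t1}]
We treat $R_h$, since the argument for $Z_h$ is the same. Fix $x\in[-\infty,\infty)$ and an integer $M\ge1$. The set $\mathcal N$ consists of at most $n/(6h)$ intervals, which lie in different segments. Cut each interval of length at least $Mh$ into \emph{long} blocks with lengths in $[Mh,2Mh]$. Call the remaining intervals \emph{short} blocks.

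For a block $A$ of length $k_Ah$, let $N_A$ count its candidates above $x$, and let $N_A'$ be the same count computed with $l$ in place of $\tilde l$. Let $N(k)$ count the peaks of $|G|$ in $(0,k]$ above $x$. Then $\E N(k)=k\Lambda_p(x)$. Also $\operatorname{Var}N(k)\le C(k+1)$, because the counts in unit intervals are bounded and finitely dependent.

Along any sequence of blocks with $k_A\to k$, Lemmas \ref{l1}--\ref{l3} and Skorohod's representation show that $(N_A,N_A')$ converges weakly to $(N(k),N(k))$. The counts are at most $2M+1$. Arguing by subsequences, we obtain, uniformly over blocks,
\[
\E|N_A-N_A'|\to0,\qquad \E N_A'-k_A\Lambda_p(x)\to0,\qquad \operatorname{Var}N_A'\le CM+o(1).
\]
There are at most $n/(Mh)$ long blocks, and the $N_A'$ of the short blocks are independent. Hence
\[
\E\Big|V_n(x)-\frac{n_0}h\Lambda_p(x)\Big|\le\frac{n}{Mh}\,C\sqrt M+C\sqrt{Mn/h}+o(n/h).
\]
Divide by $n/h$, and let $n\to\infty$ and then $M\to\infty$. Uniformity in $x$ follows because $V_n$ is monotone and $\Lambda_p$ is continuous by Lemma \ref{l1}. At most $7(m+2)$ candidates lie outside $\mathcal N$, which gives the statement on $\hat m^{(1)}$.

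Peaks are more than one apart, so $c_p\le1$. The maxima of $|G|$ over $[0,1]$, $[3,4]$ and $[6,7]$ are independent with a common continuous law. With probability at least $1/3$, the maximum over $[0,7]$ is therefore attained in $[1,6]$, at a peak. Thus $5c_p\ge1/3$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}]
\emph{Step 1: a window that splits into independent parts.}
Let $0<\varepsilon<1/2$ and $c=1-\varepsilon$. Let $E_\varepsilon$ be the event that the maximum of $Y$ over $[-c,1]$ is attained in $[0,\varepsilon]$. Let $P_\varepsilon$ be the event that $Y$ has a peak in $[0,\varepsilon]$. Then $P_\varepsilon\subset E_\varepsilon$ and $\P(P_\varepsilon)=\lambda\varepsilon$.

On $E_\varepsilon$, some point of $[0,\varepsilon]$ maximizes $Y$ within distance $c$. Let $\lambda_c$ be the intensity of such points. By Lemma \ref{l1} they are more than $c$ apart, and as $c\uparrow1$ their set decreases to the set of peaks. So $\lambda_c\downarrow\lambda$, and
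\begin{equation}\label{sandwich}
\P(E_\varepsilon\setminus P_\varepsilon)\le(\lambda_c-\lambda)\varepsilon=o(\varepsilon).
\end{equation}

For $0\le s\le c$, define
\begin{align*}
\sigma U(s)&=Y(s-c)-Y(-c), & \sigma V(s)&=Y(s+\varepsilon)-Y(\varepsilon),\\
\sigma A&=\max_{[0,\varepsilon]}Y-Y(0), & \sigma A'&=\max_{[0,\varepsilon]}Y-Y(\varepsilon).
\end{align*}
The pair $(U,V)$ uses only the increments of $B$ on $[\varepsilon,1]+\mathbb Z$, while $(A,A')$ uses only those on $[0,\varepsilon]+\mathbb Z$. The two pairs are therefore independent. Since $\varepsilon-(-c)=1$, $U$ and $V$ are standard Brownian motions with correlation $-\cos\alpha$.

Write $(A,A')=\sqrt\varepsilon(A_1,A_1')$. The law of $(A_1,A_1')$ does not depend on $\varepsilon$. Both variables are half-normal and their difference is standard normal, so
\begin{equation}\label{AA}
\E A_1A_1'=(1+1-1)/2=1/2 .
\end{equation}
Finally, by definition,
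\[
E_\varepsilon=\{A+U(c)-U(s)\ge0\ \text{ and }\ A'-V(s)\ge0\ \text{ for all }s\in[0,c]\}.
\]

\emph{Step 2: the wedge.}
The inward unit normals to the sides of $\mathcal C$ have inner product $-\cos\alpha$. Hence the planar path $\xi$ defined by
\[
\delta_\alpha(\xi(s))=U(c)-U(s),\qquad \delta_0(\xi(s))=-V(s)
\]
has the increments of a standard planar Brownian motion. It runs from $r=U(c)/\sin\alpha$ to $r'e^{i\alpha}$, where $r'=-V(c)/\sin\alpha$. The pair $(r,r')\in\mathbb R^2$ has density $\sin\alpha\,\phi_c(r'e^{i\alpha}-r)$, and given this pair $\xi$ is a Brownian bridge.

Let $v$ be the point with $\delta_\alpha(v)=A$ and $\delta_0(v)=A'$. Up to a null set, $E_\varepsilon$ is the event that $v+\xi$ stays in $\mathcal C$. Fix $0<s_1<\dots<s_j<1$ and take $\varepsilon<(1-s_j)/2$. Given $v$, the vector $\Xi=(r,\xi(s_1),\dots,\xi(s_j),r')$ has on $E_\varepsilon$ the sub-probability density
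\begin{equation}\label{pre}
\sin\alpha\;q_{s_1}(v+r,v+z_1)\prod_{i=2}^jq_{s_i-s_{i-1}}(v+z_{i-1},v+z_i)\;q_{c-s_j}(v+z_j,v+r'e^{i\alpha}).
\end{equation}

Now $\delta_0(v+r)=\sqrt\varepsilon A_1'$ and $\delta_\alpha(v+r'e^{i\alpha})=\sqrt\varepsilon A_1$. By \eqref{kernel}, $q_t$ is smooth up to the sides away from the vertex, jointly in $t>0$. Therefore \eqref{pre} divided by $\varepsilon$ converges almost everywhere to $A_1A_1'\sin\alpha/\alpha$ times \eqref{cross}, the limit being zero if $r<0$ or $r'<0$.

To dominate it, apply \eqref{half} to the first and last factors, use $q_t\le\phi_t$ for the others, and note that $\phi_{c-s_j}\le2\phi_{1-s_j}$. The resulting bound is
\[
CA_1A_1'\,(|z_1|+A_1+A_1')(|z_j|+A_1+A_1')
\]
times a fixed Gaussian density in $(r,z_1,\dots,z_j,r')$. Dominated convergence and \eqref{AA} give, for bounded measurable $\psi$,
\begin{equation}\label{rice}
\varepsilon^{-1}\E[\psi(\Xi);E_\varepsilon]\to\frac{\sin\alpha}{2\alpha}\,\E\psi\big(r,\gamma(s_1),\dots,\gamma(s_j),r'\big).
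\end{equation}
The last expectation is taken under \eqref{cross}, which has mass one by Lemma \ref{l4}. Taking $\psi=1$ and using \eqref{sandwich} proves (a).

\emph{Step 3: the height.}
Put $D_\pm=Y(0)-Y(\pm1)$. Then $\operatorname{Var}D_\pm=\sigma^2$, $\operatorname{Cov}(D_+,D_-)=\sigma^2\cos\alpha$ and $\operatorname{Cov}(Y(0),D_\pm)=\sigma^2/2$. Gaussian regression gives
\[
Y(0)=\frac{D_-+D_+}{2(1+\cos\alpha)}+bN,
\]
with $N$ standard normal and uncorrelated with $D_\pm$. The covariance function of $Y$ is linear between consecutive integers. Thus $\operatorname{Cov}(bN,Y(s)-Y(0))$ is linear on $[-1,0]$ and on $[0,1]$, and it vanishes at $-1$, $0$ and $1$. So $N$ is independent of all increments of $Y$ on $[-1,1]$, and \eqref{rice} holds jointly with an independent $N$.

On $P_\varepsilon$, consider the peak in $[0,\varepsilon]$. Its drops at $s_i-1$, $s_i$, $-1$ and $1$, and its height, are approximated by
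\[
\sigma\delta_\alpha(\xi(s_i)),\quad \sigma\delta_0(\xi(s_i)),\quad \sigma r\sin\alpha,\quad \sigma r'\sin\alpha,\quad \frac{\sigma\sin\alpha\,(r+r')}{2(1+\cos\alpha)}+bN .
\]
Each error is at most $C$ times the modulus of continuity of $Y$ on $[-1,2]$ at scale $\varepsilon$. This modulus exceeds any fixed positive number with probability $o(\varepsilon)$.

For a bounded Lipschitz function of the drops and the height, stationarity shows that the expectation on $P_\varepsilon$ equals $\lambda\varepsilon$ times the expectation at a typical peak. Combining this with \eqref{sandwich} and \eqref{rice} identifies all finite-dimensional laws of $(D,H)$, and proves (b). Part (c) is Lemma \ref{l4}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t3}]
Sample $G$ on the grid $\mathbb Z/h$. Let $\mathcal A_h$ and $\mathcal A_h^+$ be the events that $0$ is a candidate of $|G|$ and of $G_1$. Let $\psi\ge0$ be continuous with compact support in $(x_0,\infty)$, where $x_0>0$. By Lemmas \ref{l1} and \ref{l2}, stationarity and bounded convergence,
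\begin{equation}\label{grid}
h\,\E[\psi(|G(0)|);\mathcal A_h]\to\int\psi\,d(-\Lambda_p).
\end{equation}

The process $G(s)-\varrho(s)G(0)$ is independent of $G(0)$ and has a rotation invariant law. Given $|G(0)|=x$, we may therefore take $G(0)=(x,0,\dots,0)$. Then $G(s)=(x-d(s),G^\circ(s))$, where $d(s)=G_1(0)-G_1(s)$. The inequality $|G(s)|<x$ holds exactly when $d(s)>0$ and
\[
x>\frac{d(s)^2+|G^\circ(s)|^2}{2d(s)} .
\]
Let $T^h$ be the maximum of the right side over nonzero grid points in $(-1,1]$. Changing from the $\chi_p$ density to $\phi$ gives the identity
\begin{equation}\label{exact}
\E[\psi(|G(0)|);\mathcal A_h]=\E\big[(\psi\omega_p)(G_1(0));\,\mathcal A_h^+,\ G_1(0)>T^h\big].
\end{equation}

Let $T^h_\delta$ and $T_{p,\delta}$ be defined like $T^h$ and $T_p$, using only $|s|\ge\delta$. On that set $D$ is continuous and positive. Moreover $\P(H=T_{p,\delta})=\P(H=T_p)=0$, because $H$ contains the independent term $N/\sqrt{10}$. The argument for \eqref{grid}, applied to $G_1$, now yields
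\[
h\,\E\big[(\psi\omega_p)(G_1(0));\mathcal A_h^+,\,G_1(0)>T^h_\delta\big]\to c_+\E[(\psi\omega_p)(H);H>T_{p,\delta}].
\]
As $\delta\to0$, the right side tends to $c_+\E[(\psi\omega_p)(H);H>T_p]$.

It remains to show that the grid points with $0<|s|<\delta$ can be ignored. They do not affect \eqref{exact} if they all satisfy
\[
d(s)\le x_0,\qquad |G^\circ(s)|^2\le x_0|s|^{3/4},\qquad d(s)\ge|s|^{3/4}.
\]
For each condition we bound $h$ times the probability that it fails and $\mathcal A_h^+$ occurs. There is at most one candidate among $h$ consecutive grid points, so $h\P(\mathcal A_h^+)\le1$.
\begin{itemize}
\item For the first condition, stationarity gives as a bound the probability that the modulus of continuity of $G_1$ on $[-1,2]$ at scale $\delta$ exceeds $x_0$.
\item For the second, independence gives as a bound the probability that it fails for some real $|s|<\delta$. This tends to zero with $\delta$, by H\"older continuity.
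\item For the third, $d(k/h)$ and $d(-k/h)$, $1\le k\le\bar h$, are $\sqrt{3/h}$ times two independent copies of $W$. On $\mathcal A_h^+$ both stay positive, an event of probability $O(1/h)$. Lemma \ref{l5} then applies to each.
\end{itemize}
All three bounds vanish as $h\to\infty$ and then $\delta\to0$. This proves \eqref{identity}.

For the tail we use the following theorem of Pickands (1969) and Piterbarg (1994). Suppose that the coordinates of $G$ are independent stationary standard Gaussian processes with $\varrho(s)=1-\kappa|s|+o(|s|)$ and $|\varrho(s)|<1$ for $s\ne0$. Then, for fixed $T$ and $x\to\infty$,
\[
\P\big(\max_{[0,T]}G_1>x\big)\sim\kappa Tx\phi(x),\qquad \P\big(\max_{[0,T]}|G|>x\big)\sim\kappa Tx\phi(x)\omega_p(x).
\]
Here $\kappa=3/2$. For either process, let $M_T$ be the maximum over $[0,T]$. The intensity of peaks above $x$ lies between $\P(M_3>x)-2\P(M_1>x)$ and $\P(M_1>x)$. Hence $\Lambda_+(x)\sim\frac32x\phi(x)$ and $\Lambda_p(x)\sim\omega_p(x)\Lambda_+(x)$. Integration by parts gives
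\[
\bar\Lambda_p(x)=\omega_p(x)\Lambda_+(x)+\int_x^\infty\omega_p'(y)\Lambda_+(y)\,dy\sim\omega_p(x)\Lambda_+(x).
\]

For $p=1$, $\bar\Lambda_1(x)=2\Lambda_+(x)$ counts the peaks of $G$ and of $-G$ above $x$. If such a peak $t$ is not a peak of $|G|$, then $|G(t)-G(s)|>2x$ for some $|s-t|\le1$. These increments have variance at most $3$. By Gaussian concentration of their supremum over $t\in[0,1]$,
\[
\bar\Lambda_1(x)-\Lambda_1(x)\le2\exp\{-(2x-C)^2/6\}
\]
for large $x$. Dividing by $\bar\Lambda_1(x)\sim3x\phi(x)$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c1}]
If $\hat k\ge1$, the number in question is at most the left limit of $V_n$ at $x_{(\hat k)}$. By the uniformity in Theorem \ref{t1}, the continuity of $\Lambda_p$ and Theorem \ref{t3}, this is at most $(n/h)\bar\Lambda_p(x_{(\hat k)})+o_p(n/h)\le q\hat k+o_p(n/h)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l1}]
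After a time shift, assume that $a_0$ is the last nonzero coefficient. Take intervals $I=[t_1,t_2]$ and $J=[t_3,t_4]$ with rational endpoints, $t_2<t_3$ and $t_4-t_1<1$. Put $\zeta=B(t_3)-B(t_2)$. Then $\zeta$ is independent of the pair formed by $Y$ on $I$ and $Y-a_0\zeta$ on $J$.

Given this pair, $\max_Jf$ is a function of $\zeta$. If $f$ is a coordinate, this function is affine and nonconstant. If $f$ is the norm, its square is strictly convex. In both cases its level sets are Lebesgue null. So $\max_Jf$ almost surely differs from $\max_If$ and from any fixed number. Every local maximizer maximizes $f$ over arbitrarily short rational intervals, which proves both claims about heights.

Next let $T$ be the first maximizer of $f$ on $I$. Given the increments of $B$ up to time $t_2$, the vector $Y(T+1)$ is a known vector plus $a_0\{B(T+1)-B(t_2)\}$, and $T+1>t_2$. Thus $f(T+1)\ne f(T)$ almost surely. Every local maximizer is such a $T$, by the first claim. Reversing time gives the same conclusion at $T-1$. It follows that a peak is the only maximizer on its closed window.

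Finally, the peaks are countable, and the probability that $t$ is a peak does not depend on $t$. By Fubini's theorem this probability is zero.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l2}]
By uniform convergence, every limit point of the rescaled candidates is a peak in $[0,k]$. Conversely, let $s\in(0,k)$ be a peak. By continuity it is the only maximizer of $f$ on $[s-1-\delta,s+1+\delta]$ for some $\delta\in(0,1/2)$. The first maximizer $t_h$ of $F_h$ over the corresponding integers satisfies $t_h/h\to s$, so it is a candidate for large $h$. Candidates are at least $h$ apart, so only one of them approaches $s$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l3}]
Passing to subsequences, we may assume that the law of the segment is fixed. The windows $A$ of length $h$ that are involved lie in an interval of length $O(h)$, which starts at least $h/2-1$ after the beginning of the segment. Let $L_A$ and $L_A'$ be the sums of $\tilde l_s$ and of $l_s$ over $A$. Assumption \ref{a3} gives $\max_A\sup_\theta|L_A-L_A'|=o_p(1)$.

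The ergodic theorem in $C(\Theta)$ (Ranga Rao, 1962), applied to differences of partial sums, gives $\max_A\sup_\theta|L_A'/h-\E l_0|=o_p(1)$. The same holds for the Hessians near $\theta^0$. By Assumption \ref{a1}, all constrained and unconstrained maximizers in $R_h$ and $Z_h$ therefore tend to $\theta^0$, uniformly over the windows.

Put $\Delta_A=(h\mathcal I)^{-1/2}\nabla L_A'(\theta^0)$ and $u=(h\mathcal I)^{1/2}(\theta-\theta^0)$. By the functional central limit theorem for stationary ergodic martingale differences (Billingsley, 1999, Theorem 18.3), the normalized partial sums of the scores converge to $B$. In particular $\max_A|\Delta_A|=O_p(1)$. Taylor's formula gives
\[
L_A(\theta)-L_A(\theta^0)=u^\top\Delta_A-|u|^2/2+o_p(1+|u|^2),
\]
uniformly in $A$ and over any shrinking neighbourhood of $\theta^0$. Comparison with $u=0$ shows that all the maximizers have $u=O_p(1)$. Hence the maxima and maximizers agree, up to $o_p(1)$, with those of the quadratic.

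The two constraints are $u_1=u_2$ and $e^\top u_1=e^\top u_2$, where $e$ is the unit vector in the direction of the first column of $\mathcal I^{-1/2}$. Writing $\Delta_1$ and $\Delta_2$ for the left and right windows, we obtain, uniformly,
\[
R_h=|\Delta_2-\Delta_1|/\sqrt2+o_p(1),\qquad Z_h=e^\top(\Delta_2-\Delta_1)/\sqrt2+o_p(1).
\]
The same expansions hold with $L_A'$ in place of $L_A$. Since $(\Delta_2-\Delta_1)/\sqrt2$ converges to $G$, and $e^\top G$ has the law of $G_1$, the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l4}]
By the Chapman--Kolmogorov equation, \eqref{half} and dominated convergence, the $(r,r')$-marginal of \eqref{cross} is the limit of $\alpha q_1(z,z')/\{\delta_0(z)\delta_\alpha(z')\}$ as $z\to r$ and $z'\to r'e^{i\alpha}$. Since $\sin(\nu_k\vartheta')=(-1)^{k+1}\sin\{\nu_k(\alpha-\vartheta')\}$, formula \eqref{kernel} shows that this marginal is
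\begin{equation}\label{marg}
\frac{2}{rr'}\,e^{-(r^2+r'^2)/2}J(rr'),\qquad J(w)=\sum_{k\ge1}(-1)^{k+1}\nu_k^2I_{\nu_k}(w).
\end{equation}
In particular $J\ge0$.

\emph{Mass and ratio.}
Set $w=rr'$ and $\eta=\log(r/r')$, so that $dr\,dr'=dw\,d\eta/2$. Then \eqref{marg} becomes the measure $w^{-1}e^{-w\cosh\eta}J(w)\,dw\,d\eta$. Let $\ell(s)=\nu_1/\{4\cosh^2(\nu_1s/2)\}$ be the logistic density with scale $\alpha/\pi$. For $s>0$ it equals $\sum_k(-1)^{k+1}\nu_ke^{-\nu_ks}$. The standard integral $\int_0^\infty e^{-w\cosh s}I_\nu(w)\,dw=e^{-\nu s}/\sinh s$ gives, with absolute convergence,
\begin{equation}\label{lap}
\sinh s\int_0^\infty e^{-w\cosh s}J(w)\,dw=-\ell'(s),\qquad s>0 .
\end{equation}
Integrating over $s>|\eta|$ shows that the $\eta$-marginal is $\ell$. Hence the total mass is one and $\eta$ is logistic.

\emph{Mean.}
We have $Q=2\sqrt w\cosh(\eta/2)$ and
\[
w^{-1/2}e^{-w\cosh\eta}=\pi^{-1/2}\int_{|\eta|}^\infty\frac{e^{-w\cosh s}\sinh s}{\sqrt{\cosh s-\cosh\eta}}\,ds .
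\]
By Tonelli's theorem and \eqref{lap},
\[
\E Q=\pi^{-1/2}\int_0^\infty\{-\ell'(s)\}\int_{-s}^s\frac{2\cosh(\eta/2)}{\sqrt{\cosh s-\cosh\eta}}\,d\eta\,ds .
\]
Taking $\sinh(\eta/2)$ as the variable shows that the inner integral is $2\sqrt2\,\pi$. Therefore $\E Q=2\sqrt{2\pi}\,\ell(0)=\nu_1\sqrt{\pi/2}$.

\emph{Distribution function.}
On the line $r+r'=x$ we have $(r^2+r'^2)/2=y-w$, where $y=x^2/2$. We use
\[
e^wI_\nu(w)=\sum_{j\ge0}\frac{\Gamma(\nu+j+\frac12)(2w)^{\nu+j}}{\sqrt\pi\,j!\,\Gamma(2\nu+1+j)},\qquad
\int_0^x\{r(x-r)\}^{\mu-1}dr=\Big(\frac x2\Big)^{2\mu-1}\frac{\sqrt\pi\,\Gamma(\mu)}{\Gamma(\mu+\frac12)} .
\]
Integrating \eqref{marg} along the line shows that $Q^2/2$ has density $2\sum_k(-1)^{k+1}f_{\nu_k}(y)$, where
\[
f_\nu(y)=\nu^2e^{-y}\sum_{j\ge0}\frac{\Gamma(\nu+j)\,y^{\nu+j-1}}{j!\,\Gamma(2\nu+1+j)}
=\frac{\nu\,\Gamma(\nu+1)}{\Gamma(2\nu+1)}\,y^{\nu-1}\,{}_1F_1(\nu+1;2\nu+1;-y).
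\]
The second equality is Kummer's transformation. Termwise integration and Euler's integral give
\[
\int_0^yf_\nu=\frac{\Gamma(\nu+1)}{\Gamma(2\nu+1)}\,y^\nu\,{}_1F_1(\nu;2\nu+1;-y)=\frac{y^\nu}{\Gamma(\nu)}\int_0^1e^{-yt}t^{\nu-1}(1-t)^\nu dt .
\]
This is at most $y^\nu\Gamma(\nu+1)/\Gamma(2\nu+1)$, which is summable over $\nu=\nu_k$ and justifies the interchanges.

Substitute $t=(1-s)/2$, and use Poisson's integral
\[
\int_{-1}^1e^{us}(1-s^2)^{\nu-1}ds=\sqrt\pi\,\Gamma(\nu)(u/2)^{1/2-\nu}I_{\nu-1/2}(u)
\]
together with its derivative in $u$. The result is
\[
\int_0^yf_\nu=\tfrac12\sqrt{\pi y}\,e^{-y/2}\{I_{\nu-1/2}(y/2)+I_{\nu+1/2}(y/2)\},
\]
and \eqref{cdf} follows.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l5}]
Let $\iota=\min\{k\ge1:W_k\le0\}$. We use Sparre Andersen's formula $\P(\iota>k)=\binom{2k}k4^{-k}\asymp k^{-1/2}$, and the bound $\P(\min_{i\le k}W_i>-y)\le C(1+y)/\sqrt k$ for $y\ge0$ (Kozlov, 1976).

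Optional stopping gives $\E[W_k^2;\iota>k]\le\E\min(\iota,k)\le C\sqrt k$. By the Cauchy--Schwarz inequality, $\E[W_k;\iota>k]\le C$. It follows that
\[
\E[W_k\mid\iota>\bar h]\le C\sqrt k,\qquad k\le\bar h .
\]
For $k>\bar h/2$ this is immediate. For $k\le\bar h/2$ it follows from the Markov property at time $k$ and Kozlov's bound.

The increments $d_k=g_k-g_{k-1}$ are nonnegative and nonincreasing. They are at most $(hk)^{-1/4}$ and vanish for $k>\delta h+1$. For $\delta h\ge1$ we therefore have $\sum d_k^2\le C\delta^{1/2}$, and summation by parts gives
\[
\E\Big[\sum_kd_k(W_k-W_{k-1})\,\Big|\,\iota>\bar h\Big]\le C\sum_kd_k\big(\sqrt k-\sqrt{k-1}\big)\le C\delta^{1/4}.
\]
Shifting the Gaussian steps by $d_k$ shows that the probability in the lemma equals
\[
\E\Big[\exp\Big\{-\sum_kd_k(W_k-W_{k-1})-\tfrac12\sum_kd_k^2\Big\}\,\Big|\,\iota>\bar h\Big].
\]
By Jensen's inequality this is at least $\exp(-C\delta^{1/4})$ for $\delta\le1$.
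\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Ba\~nuelos, R. and Smits, R. G. (1997). Brownian motion in cones. \emph{Probab. Theory Related Fields} 108, 299--319.
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. \emph{J. R. Stat. Soc. B} 57, 289--300.
\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\item Cheng, D. and Ginos, J. (2026). Local maxima of discrete Gaussian processes: exact distributions and infill limits. arXiv:2610.27687.
\item Cheng, D. and Schwartzman, A. (2015). Multiple testing of local extrema for detection of change points. arXiv:1504.06384.
\item Denisov, I. V. (1984). A random walk and a Wiener process near a maximum. \emph{Theory Probab. Appl.} 28, 821--824.
\item Eichinger, B. and Kirch, C. (2018). A MOSUM procedure for the estimation of multiple random change points. \emph{Bernoulli} 24, 526--564.
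\item Francq, C. and Zako\"ian, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10, 605--637.
\item Hao, N., Niu, Y. S. and Zhang, H. (2013). Multiple change-point detection via a screening and ranking algorithm. \emph{Statist. Sinica} 23, 1553--1572.
\item Iyengar, S. (1985). Hitting lines with two-dimensional Brownian motion. \emph{SIAM J. Appl. Math.} 45, 983--989.
\item Kozlov, M. V. (1976). On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. \emph{Theory Probab. Appl.} 21, 791--804.
\item Mori, F., Majumdar, S. N. and Schehr, G. (2020). Distribution of the time between maximum and minimum of random walks. arXiv:2002.12352.
\item Ng, W. L., Pan, S. and Yau, C. Y. (2017). Inference for multiple change-points in linear and non-linear time series models. arXiv:1703.00647.
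\item Niu, Y. S. and Zhang, H. (2012). The screening and ranking algorithm to detect DNA copy number variations. \emph{Ann. Appl. Stat.} 6, 1306--1326.
\item Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 145, 51--73.
\item Piterbarg, V. I. (1994). High excursions for nonstationary generalized chi-square processes. \emph{Stochastic Process. Appl.} 53, 307--337.
\item Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.} 33, 659--680.
\item Rogers, L. C. G. and Shepp, L. (2006). The correlation of the maxima of correlated Brownian motions. \emph{J. Appl. Probab.} 43, 880--883.
\item Shepp, L. A. (1971). First passage time for a particular Gaussian process. \emph{Ann. Math. Statist.} 42, 946--951.
\item Yau, C. Y. and Zhao, Z. (2016). Inference for multiple change points in time series via likelihood ratio scan statistics. \emph{J. R. Stat. Soc. B} 78, 895--916.
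\end{list}

\end{document}
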